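\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A Direct Proof of the Hardness of Chain Pricing in Barter Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kidney exchange arranges transplants along cycles of patient-donor pairs and along chains started by altruistic donors. Solvers based on branch and price must repeatedly decide whether some chain has positive price. Plaut, Dickerson, and Sandholm proved this problem NP-complete when the cap on chain length is part of the input. Their proof rests on the hardness of directed Hamiltonian path. We give a short proof directly from CNF satisfiability. It uses one kind of gadget, which has two vertices, and only the reduced weights $-1$, $0$, and $1$. Correctness follows by cancelling the weights of consecutive edges.
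\end{abstract}

\end{frontmatter}

\section{Introduction}

A barter exchange lets its members trade without payment. In kidney exchange, the members are patients who each have a willing but incompatible donor, together with altruists who offer a kidney and ask for none. The market is described by a directed \emph{compatibility graph} $G=(V,E)$, whose vertices are divided into the patient-donor pairs $P$ and the altruists $A$. An edge $(u,v)$ means that the donor at $u$ can give to the patient at $v$, and its weight $w_{(u,v)}$ is the value of that transplant. No edge enters an altruist. A \emph{chain} is a directed path that starts at an altruist and repeats no vertex.

To clear the market, one selects disjoint cycles of at most $L$ edges and chains of at most $K$ edges so as to maximize total weight. \emph{Branch and price} does this with an integer program whose variables, one per cycle or chain, are generated on demand~\cite{Abraham}. The search for a useful new variable is the \emph{pricing problem}. Plaut, Dickerson, and Sandholm~\cite{PDS} showed that two polynomial-time algorithms proposed for pricing chains~\cite{Glorie,Fast} are incorrect, and that the problem is NP-complete.

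Their proof, on which later work also relies~\cite{Pansart}, weights a graph so that a chain has positive price exactly when it visits every vertex. That step is very short, because the combinatorial work is left to the NP-hardness of directed Hamiltonian path. The textbook proof of that result~\cite{Sipser} starts from 3-SAT, builds a two-way row of vertices for each variable and a detour for each clause, and shows by cases that a path which misuses a detour leaves some vertex stranded.

In this paper, we replace the whole sequence
\[
\text{SAT}\ \longrightarrow\ \text{3-SAT}\ \longrightarrow\ \text{Hamiltonian path}\ \longrightarrow\ \text{chain pricing}
\]
by one reduction, of length comparable to the last step alone. A chain need not visit every vertex, so we need neither variable gadgets nor an argument about stranded vertices. The saving is in the complete argument: we do not shorten the step from Hamiltonian path, but make that problem unnecessary. The only result we assume is that satisfiability of formulas in conjunctive normal form (SAT) is NP-complete~\cite{Cook}.

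The ingredients have precedents. Viewing SAT as the choice of one literal per clause without conflicts comes from Karp's reduction to the clique problem~\cite{Karp}. Encoding opposite truth values by opposite directions of travel is familiar from the Hamiltonian path reduction. Our gadget is in effect a negative undirected edge in a directed graph. Arkin and Papadimitriou~\cite{Arkin} proved that shortest paths are hard in such mixed graphs (see also Kir\'aly~\cite{Kiraly}), and Nguyen~\cite{Nguyen} reduces SAT to a related unweighted problem on alternating circuits. We claim no novelty for the gadget itself.

The closest construction we have examined is that of Guo and Li~\cite{Guo}, for detecting negative cycles with at least three edges. They too put the clauses in series, send complementary literals through negative two-cycles in opposite directions, offset negative edges by adjacent positive ones, and finish with an edge of weight $-1$. Their reduction starts from 3-SAT with at most three occurrences per variable, and has three kinds of variable gadget and weights that depend on the number of clauses. Using one symmetric gadget per conflict removes the restriction on the formula, the cases, and the tuning of weights.

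\section{The pricing problem}

We use the formulation of~\cite{PDS}. Along with $G$, the input gives a dual value $\delta_v$ for each vertex $v$. All numbers are rational and written in binary. The \emph{price} of a cycle or chain is the sum of its edge weights minus the sum of the dual values of its vertices. Give each edge the \emph{reduced weight}
\[
r_{(u,v)}=\begin{cases}
\delta_v-w_{(u,v)} & \text{if } u\in P,\\
\delta_u+\delta_v-w_{(u,v)} & \text{if } u\in A.
\end{cases}
\]
The reduced weights along a cycle, or along a chain with at least one edge, sum to minus its price. Positive price therefore means negative reduced weight.

Any reduced weights in $\{-1,0,1\}$ can be obtained from positive transplant values and nonnegative duals: take $\delta=0$ on $A$, $\delta=2$ on $P$, and $w=2-r$. From now on, ``weight'' means reduced weight.

\section{Counterexample to a naive encoding}

This section motivates the construction and is not needed for the proof. We would like a chain to pass checkpoints $z_0,z_1,\dots,z_m$, choosing a literal of the $i$th clause by its route from $z_{i-1}$ to $z_i$. Each route has weight $0$, and a final edge $(z_m,t)$ has weight $-1$. Routes of complementary literals should intersect, so that no chain can take both.

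It is not enough for them to share one vertex, since a chain can change routes there. For the unsatisfiable formula $(u)\wedge(\neg u)$, take the routes $(z_0,v,z_1)$ and $(z_1,v,z_2)$, with edges of weight $0$. Then $(z_0,v,z_2,t)$ is a chain of negative weight.

Instead, we let the routes share a \emph{bridge} of two vertices, which they cross in opposite directions. Stepping onto a bridge costs $1$, and crossing it refunds that cost. A chain that changes routes loses the refund, as in Figure~\ref{fig:bridge}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,thick,auto,
  vx/.style={circle,draw,minimum size=10mm,inner sep=1pt}]
\node[vx] (z0) at (0,0) {$z_0$};
\node[vx,fill=blue!20] (xy) at (3,0) {$v_{xy}$};
\node[vx,fill=blue!20] (yx) at (3,-2.5) {$v_{yx}$};
\node[vx] (z1) at (6,-2.5) {$z_1$};
\node[vx] (z2) at (6,0) {$z_2$};
\node[vx] (t) at (9,0) {$t$};
\path (z0) edge node {$+1$} (xy)
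      (xy) edge[bend left=20] node {$-1$} (yx)
      (yx) edge[bend left=20] node {$-1$} (xy)
      (yx) edge[bend left=20] node {$0$} (z1)
      (z1) edge[bend left=20] node {$+1$} (yx)
      (xy) edge node {$0$} (z2)
      (z2) edge node {$-1$} (t);
\end{tikzpicture}
\caption{The construction for $(u)\wedge(\neg u)$, with $x$ the occurrence of $u$ and $y$ that of $\neg u$. The bridge is shaded. The routes are $(z_0,v_{xy},v_{yx},z_1)$ and $(z_1,v_{yx},v_{xy},z_2)$. The shortcut $(z_0,v_{xy},z_2,t)$ now has weight $0$.}
\label{fig:bridge}
\end{figure}

\section{Main result}

An instance of the \emph{negative chain problem} is an edge-weighted directed graph on $V=P\cup A$ together with an integer $K$. It asks for a \emph{negative chain}: a chain with at most $K$ edges whose total weight is below zero.

\begin{theorem}[Plaut, Dickerson, and Sandholm~\cite{PDS}]
It is NP-complete to decide whether an instance has a negative chain.
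\end{theorem}

\begin{proof}
A negative chain is a certificate that can be checked in polynomial time. For hardness, let $\varphi$ be a CNF formula with clauses $C_1,\dots,C_m$. Say that two occurrences of literals \emph{conflict} if one literal is the negation of the other. Then $\varphi$ is satisfiable if and only if we can choose one occurrence from each clause with no two in conflict.

Create vertices $z_0,\dots,z_m,t$ and an edge $(z_m,t)$ of weight $-1$. For each conflicting pair $\{x,y\}$, create a \emph{bridge}: two vertices $v_{xy}$ and $v_{yx}$, joined in both directions by edges of weight $-1$. For each $i$ and each occurrence $x$ in $C_i$, list the occurrences $y_1,\dots,y_k$ that conflict with $x$, and link the corresponding bridges into a \emph{route}
\[
R_x:\quad z_{i-1}\xrightarrow{+1}v_{xy_1}\xrightarrow{-1}v_{y_1x}
\xrightarrow{+1}\cdots\xrightarrow{+1}v_{xy_k}\xrightarrow{-1}v_{y_kx}
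\xrightarrow{\ 0\ }z_i .
\]
If $k=0$, the route is the edge $(z_{i-1},z_i)$, of weight $0$. Let $z_0$ be the only altruist, and let $K=|V|$, so that the cap excludes no chain. This takes polynomial time.

Suppose $\varphi$ is satisfiable, and choose one occurrence per clause with no conflicts. Their routes have weight $0$ and share no bridge. Taken in order and followed by $(z_m,t)$, they form a chain of weight $-1$.

Conversely, let $c$ be a negative chain. It starts outside the bridges and repeats no vertex, so each bridge edge on $c$ comes directly after a $+1$ edge entering that bridge. Cancel these pairs. The only negative edge that can remain is $(z_m,t)$, of weight $-1$. Hence $c$ ends at $t$ and no $+1$ edge remains: \emph{whenever $c$ enters a bridge, it crosses it}. After crossing from $v_{xy}$ to $v_{yx}$, it cannot turn back, and the only other edge leaving $v_{yx}$ is the next edge of $R_x$. So $c$ completes every route that it starts, and therefore travels from $z_0$ to $z_m$ along one whole route per clause. No two of these routes belong to conflicting occurrences $x$ and $y$, since $c$ would then visit $v_{xy}$ twice. Thus $\varphi$ is satisfiable.
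\end{proof}

The \emph{general pricing problem} asks whether there is either a negative chain or a negative cycle of at most $L$ edges. It is also in NP, and its hardness for every fixed $L\ge 2$ follows by subdividing edges, as in~\cite{PDS}. Replace each edge of our graph by a path of $L$ edges, with the old weight on the last edge and $0$ on the others. Put the new vertices in $P$, and let $K$ be the new number of vertices. Every cycle now has at least $2L$ edges, so none is eligible. Cutting a chain back to its last original vertex leaves its weight unchanged, so the new graph has a negative chain exactly when the old one does. The general pricing problem is therefore NP-complete.

\section{Conclusion \& implications}

We derived the NP-completeness of chain pricing, and of pricing cycles and chains together, directly from SAT. The hard instances have one altruist and reduced weights in $\{-1,0,1\}$. As in~\cite{PDS}, the dual values are part of the input and the cap $K$ grows with the instance; for constant $K$, all chains can be listed in polynomial time.

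The construction also shows what a pricing algorithm has to remember. All chains that reach $z_i$ along whole routes have weight $0$, and whether one of them extends to a negative chain depends on which bridges it has used. A search that compares partial chains only by endpoint, length, and weight discards that information.

\begin{thebibliography}{99}

\bibitem{Abraham}
D.~J. Abraham, A.~Blum, T.~Sandholm, Clearing algorithms for barter exchange markets: Enabling nationwide kidney exchanges, in: ACM Conference on Electronic Commerce (EC), 2007, pp. 295--304.

\bibitem{PDS}
B.~Plaut, J.~P. Dickerson, T.~Sandholm, Hardness of the pricing problem for chains in barter exchanges, arXiv:1606.00117, 2016.

\bibitem{Glorie}
K.~M. Glorie, J.~J. van~de Klundert, A.~P.~M. Wagelmans, Kidney exchange with long chains: An efficient pricing algorithm for clearing barter exchanges with branch-and-price, Manufacturing \& Service Operations Management 16~(4) (2014) 498--512.

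\bibitem{Fast}
B.~Plaut, J.~P. Dickerson, T.~Sandholm, Fast optimal clearing of capped-chain barter exchanges, in: AAAI Conference on Artificial Intelligence, 2016.

\bibitem{Pansart}
L.~Pansart, H.~Cambazard, N.~Catusse, Dealing with elementary paths in the kidney exchange problem, arXiv:2201.08446, 2022.

\bibitem{Sipser}
M.~Sipser, Introduction to the Theory of Computation, 3rd edition, Cengage Learning, 2013, Section 7.5.

\bibitem{Cook}
S.~A. Cook, The complexity of theorem-proving procedures, in: ACM Symposium on Theory of Computing (STOC), 1971, pp. 151--158.

\bibitem{Karp}
R.~M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum Press, 1972, pp. 85--103.

\bibitem{Arkin}
E.~M. Arkin, C.~H. Papadimitriou, On negative cycles in mixed graphs, Operations Research Letters 4~(3) (1985) 113--116.

\bibitem{Kiraly}
Z.~Kir\'aly, Shortest paths in nearly conservative digraphs, arXiv:1409.7033, 2014.

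\bibitem{Nguyen}
L.~T.~D. Nguyen, Complexity of correctness for pomset logic proof nets, arXiv:1912.10606, 2019.

\bibitem{Guo}
L.~Guo, P.~Li, On the complexity of detecting $k$-length negative cost cycles, arXiv:1603.01925, 2016.

\end{thebibliography}

\end{document}
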